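# Sharp adaptive hypothesis testing over Besov, Sobolev and Hölder balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal observed in white noise of level $\varepsilon$ is to be detected when its smoothness is unknown. Spokoiny (1996) showed that this costs a power of $\ln\ln\varepsilon^{-2}$ in the $L_2$ separation rate. We find the exact adaptive separation constant for all Besov balls with $0<p,q\le\infty$ and $s>(1/p-1/2)_+$, together with the limiting error probabilities near the critical radius. We also find the exact adaptive constant for Hölder and $L_p$-Sobolev balls with their usual seminorms. One test attains all these bounds. It is a maximum of chi-square statistics built from Hermite polynomials, and it uses neither the parameters of the ball nor bounds on them.

*Key words and phrases.* Adaptive testing, signal detection, exact constants, Besov balls, Hermite polynomials, wavelets.

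## 1. Introduction

Consider the observation
$$dX(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad 0\le t\le1, \tag{1.1}$$
with a standard Wiener process $W$. The hypothesis $f=0$ is tested against the functions of a Besov ball $B_{s,p,q}(M)$ whose $L_2$-norm is at least $\varrho$. When the ball is known, the smallest detectable $\varrho$ has order
$$\varrho_\sigma(\varepsilon)=M^{1/(4s''+1)}\varepsilon^{4s''/(4s''+1)},\qquad s''=s-\Big(\frac1{2p}-\frac14\Big)_+;$$
see Ingster (1993) and Lepski and Spokoiny (1999). For unknown $\sigma=(s,p,q,M)$ with $p\ge1$ and $sp>1$, Spokoiny (1996) constructed a test that is consistent at a sufficiently large multiple of $\varrho_\sigma(\varepsilon t_\varepsilon)$, where $t_\varepsilon=(\ln\ln\varepsilon^{-2})^{1/4}$. For $p\ge2$ he proved that the order of $t_\varepsilon$ cannot be reduced.

Exact constants are available in several related problems. For known parameters they were found by Ermakov (1990) for ellipsoids, by Ingster and Suslina (1998) for Besov bodies with $q\ge\min(p,2)$, and by Ermakov (2017) for a version of $B_{s,2,\infty}$. For unknown parameters, Ingster (1998) and Ingster and Suslina (2003, Chapter 7) obtained sharp asymptotics for ellipsoids with power weights, and rates for Besov bodies and for balls in function spaces. Ji and Nussbaum (2017) point out that the sharp test for Sobolev ellipsoids uses the size $M$, and they study adaptation to $M$ at known smoothness. To our knowledge, the exact adaptive constants have not been found for the Besov scale or for Hölder and $L_p$-Sobolev balls.

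This paper determines them. For Besov balls with the wavelet norm we cover every $(s,p,q)$ for which detection at a shrinking radius is possible. This includes $p<2$, where the least favorable signals are sparse. It also includes $q<\min(p,2)$, where the extremal problem is not convex and the sharp nonadaptive theory does not apply. The test does not solve an extremal problem. It estimates the Hilbert norm that governs detectability, and so adjusts to each individual signal.

Several ingredients are borrowed. The Hilbert norm and the three-point priors are due to Ingster (1993); see also Ingster and Suslina (2000). The lower bounds follow the truncation arguments of Spokoiny (1996) and Ingster (1998), and the limit $(1-\alpha)\Phi(-D)$ below has the same form as for ellipsoids. Summing squared averages of orthonormal polynomials is the idea of Neyman's (1937) smooth test. Hermite polynomials were used to estimate powers of normal means by Cai and Low (2011), among others. Moment tensors appear in the recent work of Zheng and Wang (2027) on adaptive block detection.

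Section 2 states the results, Section 3 describes the test, and Section 4 contains the proofs.

## 2. Main results

### 2.1. Model and testing problem

Fix an orthonormal wavelet basis $\{\psi_I: I\in\mathcal I_j,\ j\ge j_0\}$ of $L_2[0,1]$, with $2^{j_0+1}$ elements at level $j_0$ and $2^j$ elements at each level $j>j_0$. Let $\theta_j$ be the vector of coefficients of $f$ at level $j$. For $0<p,q\le\infty$ put
$$B_{s,p,q}(M)=\Big\{f:\ \big\|\big(2^{j(s+1/2-1/p)}\|\theta_j\|_p\big)_{j}\big\|_q\le M\Big\}.$$
A norm without a subscript is a Hilbert norm. A test $\phi$ takes values in $[0,1]$. Its errors are $\mathbf E_0\phi$ and
$$\beta_\sigma(\phi,\varrho)=\sup\{\mathbf E_f(1-\phi): f\in B_{s,p,q}(M),\ \|f\|\ge\varrho\}.$$
All limits are taken as $\varepsilon\to0$, and $\Phi$ is the standard normal distribution function. We write
$$r=\min(p,2),\qquad \kappa=s+\frac12-\frac1r,\qquad L=\ln\varepsilon^{-2},\qquad \tau=\sqrt{2\ln L}.$$

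We assume $\kappa>0$. Otherwise the ball contains, at every level, all spikes (if $p<2$) or all vectors of constant modulus (if $p\ge2$) of norm $M$. Their uniform mixtures are indistinguishable from noise at high levels.

A parameter set $\mathcal T$, which may depend on $\varepsilon$, is *regular* if on $\mathcal T$
$$\kappa\ge\kappa_*,\qquad s\le s_{\max},\qquad \varepsilon^{1/2}\le M\le\varepsilon^{-1},$$
with constants $\kappa_*>0$ and $s_{\max}<\infty$. It is *nontrivial* if it contains a segment of one of two kinds:

- **(N1)** $s\in[s_*,s^*]$, where $s_*<s^*$ and $p,q,M$ are fixed;
- **(N2)** $M\in[1,\varepsilon^{-c_0}]$, where $c_0\in(0,1]$ and $s,p,q$ are fixed.

Condition (N1) is the one used by Spokoiny (1996).

### 2.2. The critical radius

For $u>0$ define real numbers $J=J_\sigma(u)$ and $A=A_\sigma(u)$ by
$$A=u\,2^{J/2}=(M/\varepsilon)^r\,2^{-J\kappa r}. \tag{2.1}$$
Let $\Psi(z)=(\cosh z^2-1)/z^4$, with $\Psi(0)=1/2$. Define $\mathcal E_\sigma(J)$ as the supremum of $\sum_kx_k$ over sequences $(x_k,z_k)$, indexed by $k\in\mathbb Z-J$, such that $x_k\ge0$ and
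$$\sum_k2^{-k}x_k^2\,\Psi(z_k)\le1,\qquad \big\|\big(2^{k\kappa}(x_kz_k^{r-2})^{1/r}\big)_k\big\|_q\le1. \tag{2.2}$$
Here $z_k>0$ if $p<2$. If $p\ge2$, we always take $z_k=0$ and read $z_k^0$ as $1$.

The function $\mathcal E_\sigma$ has period one and depends only on $(s,p,q)$. It is bounded away from zero and infinity on regular sets (Section 4.2). For example, if $p\ge2$ and $q=\infty$, the maximizer is $x_k=\min(c\,2^k,2^{-2ks})$, with $c$ chosen to give equality in the first constraint.

The critical radius is
$$R_\sigma(u)=\varepsilon\sqrt{A\,\mathcal E_\sigma(J)}=\sqrt{\mathcal E_\sigma(J)}\;\varrho_\sigma(\varepsilon)\;u^{2\kappa/(4s''+1)}. \tag{2.3}$$
The substitution $a_j=Ax_{j-J}$ gives the equivalent form
$$\frac{R_\sigma^2(u)}{\varepsilon^2}=\sup\Big\{\sum_{j\in\mathbb Z}a_j:\ \sum_j2^{-j}a_j^2\Psi(z_j)\le u^2,\ \big\|\big(2^{j\kappa}(a_jz_j^{r-2})^{1/r}\big)_j\big\|_q\le\frac M\varepsilon\Big\}. \tag{2.4}$$
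Thus $R_\sigma(u)$ is nondecreasing. Scaling the $a_j$ down shows that $R_\sigma^2(u)/u$ is nonincreasing.

### 2.3. Adaptive testing

**Theorem 2.1.** *Let $\mathcal T$ be regular and nontrivial, and let $D\in\mathbb R$. Uniformly over all tests $\phi$,*
$$\sup_{\sigma\in\mathcal T}\beta_\sigma\big(\phi,(1-\tau^{-2})R_\sigma(\tau+D)\big)\ge(1-\mathbf E_0\phi)\,\Phi(-D)-o(1).$$

**Theorem 2.2.** *The test $\phi_\varepsilon$ of Section 3, which depends only on $\varepsilon$ and the basis, has $\mathbf E_0\phi_\varepsilon\to0$. For every regular $\mathcal T$ and every $D\in\mathbb R$,*
$$\sup_{\sigma\in\mathcal T}\beta_\sigma\big(\phi_\varepsilon,(1+\tau^{-2})R_\sigma(\tau+D)\big)\le\Phi(-D)+o(1).$$

At a level $\alpha\in(0,1)$, the matching bound $(1-\alpha)\Phi(-D)+o(1)$ is attained by $\alpha'+(1-\alpha')\phi_\varepsilon$, where $\alpha'=\alpha-\mathbf E_0\phi_\varepsilon$.

**Corollary 2.1.** *Let $\mathcal T$ be regular and nontrivial.*

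(i) *For every $\eta\in(0,1)$,*
$$\inf_\phi\Big[\mathbf E_0\phi+\sup_{\mathcal T}\beta_\sigma\big(\phi,(1-\eta)R_\sigma(\tau)\big)\Big]\to1,\qquad \sup_{\mathcal T}\beta_\sigma\big(\phi_\varepsilon,(1+\eta)R_\sigma(\tau)\big)\to0 .$$

(ii) *Suppose that, for some fixed $p^*<2$, each $\sigma\in\mathcal T$ has either $p\le p^*$ or $\min(p,q)\ge2$. Then for $\alpha\in(0,1)$ and $D\in\mathbb R$,*
$$\inf_{\mathbf E_0\phi\le\alpha}\ \sup_{\mathcal T}\beta_\sigma\big(\phi,R_\sigma(\tau+D)\big)\to(1-\alpha)\Phi(-D).$$

**Remark 2.1.** By (2.3), $R_\sigma(\tau)\asymp\varrho_\sigma(\varepsilon t_\varepsilon^{\kappa/s''})$. The exponent $\kappa/s''$ equals one for $p\ge2$ and is smaller for $p<2$. Hence Theorem 2.3 of Spokoiny (1996), which is proved there for $p\ge2$, does not extend to $p<2$. A smaller power of $t_\varepsilon$ already appears in his proof of the upper bound, and Ingster (1998) treats the adaptive rates. Our contribution is the constant and the error probabilities.

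### 2.4. Results for Sobolev and Hölder balls

Exact constants are not preserved under equivalence of norms. The classical balls therefore need a separate argument.

Let $1\le p\le\infty$, and write $s=\ell+\lambda$ with an integer $\ell\ge0$ and $0<\lambda\le1$. For a function on an interval, put $|g|=\|g^{(s)}\|_p$ if $\lambda=1$, and
$$|g|=\Big(\iint\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|^p}{|x-y|^{1+\lambda p}}\,dx\,dy\Big)^{1/p}\quad\text{if }\lambda<1.$$
For $p=\infty$ the last expression means the Hölder seminorm. Define $\beta_\sigma^W$ in the same way as $\beta_\sigma$, with the ball $\{f\in W_p^s(0,1):|f|\le M\}$. The index $q$ is now absent.

For $g$ with compact support in an open interval, set $|g|^*=|g|$ if $\lambda=1$, and
$$|g|^*=|g|+(4/\lambda)\,\|g^{(\ell)}/\mathrm{dist}^\lambda\|_p\quad\text{if }\lambda<1,$$
where dist is the distance to the endpoints. Let $F(x)=\cosh x-1$ if $p<2$, and $F(x)=x^2/2$ if $p\ge2$.

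Consider $T>0$ and a finite measure $\Pi$ carried by finitely many compactly supported functions in $W_p^s(0,T)$. If $p\ge2$, we require its mass to be at most one. The pair $(T,\Pi)$ is *admissible* if
$$\frac1T\iint F(\langle g,g'\rangle)\,\Pi(dg)\,\Pi(dg')\le1,\qquad \frac1T\int(|g|^*)^p\,\Pi(dg)\le1. \tag{2.5}$$
For $p=\infty$ the second condition means $|g|^*\le1$ on the support of $\Pi$. Put
$$\mathcal E^W_{s,p}=\sup_{(T,\Pi)\text{ admissible}}\frac1T\int\|g\|^2\,\Pi(dg),\qquad R^W_\sigma=\sqrt{\mathcal E^W_{s,p}}\;\varrho_\sigma(\varepsilon)\,\tau^{2\kappa/(4s''+1)}.$$

**Theorem 2.3.** *Fix $p\in[1,\infty]$ and a compact interval $\mathcal S\subset(1/r-1/2,\infty)$ that either is a single point or contains no integer. Then $\mathcal E^W_{s,p}$ is bounded away from zero and infinity on $\mathcal S$. Let $\mathcal T$ be a regular set with this $p$ and with $s\in\mathcal S$, and let $\eta\in(0,1)$. The same test $\phi_\varepsilon$ satisfies*
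$$\sup_{\mathcal T}\beta^W_\sigma\big(\phi_\varepsilon,(1+\eta)R_\sigma^W\big)\to0 .$$
*If $\mathcal T$ is nontrivial, then*
$$\inf_\phi\Big[\mathbf E_0\phi+\sup_{\mathcal T}\beta_\sigma^W\big(\phi,(1-\eta)R^W_\sigma\big)\Big]\to1 .$$

**Remark 2.2.** For these balls we obtain the constant, in variational form, but not the limiting error at the boundary itself.

## 3. Test procedure

### 3.1. Hermite statistics

For $\gamma\in\{0,1,\dots\}^d$ let $H_\gamma$ be the product Hermite polynomial, normalized in $L_2(N(0,I_d))$. We use the expansion
$$H_\gamma(\mu+\xi)=\sum_{\beta\le\gamma}\binom\gamma\beta^{1/2}\frac{\mu^\beta}{\sqrt{\beta!}}\,H_{\gamma-\beta}(\xi). \tag{3.1}$$
We also use $\|H_\gamma\|_{L_4}\le2^{|\gamma|}$. In dimension one this follows from $\sqrt{n!}\,H_n(x)=\mathbf E(x+i\xi')^n$ and $\mathbf E(\xi^2+\xi'^2)^{2n}=4^n(2n)!\le16^n(n!)^2$, where $\xi,\xi'$ are independent standard normal variables.

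An *array* is an orthonormal family $(e_{ia})_{i\le n,\,a\le d}$ in $L_2[0,1]$. It produces vectors
$$Y_i=\Big(\varepsilon^{-1}\int e_{ia}\,dX\Big)_{a\le d}=\mu_i+\xi_i,$$
with independent standard normal $\xi_i\in\mathbb R^d$. Its statistic of order $\bar m$ is the vector
$$S=\Big(n^{-1/2}\sum_{i=1}^nH_\gamma(Y_i)\Big)_{|\gamma|\in\{2,4,\dots,2\bar m\}}.$$
By (3.1) and the multinomial formula,
$$\|\mathbf E_fS\|^2=\frac1n\sum_{m=1}^{\bar m}\frac1{(2m)!}\Big\|\sum_i\mu_i^{\otimes2m}\Big\|^2. \tag{3.2}$$
Let $Q$ be the orthogonal projection onto the span of orthonormal vectors $v_1,\dots,v_\rho\in\mathbb R^d$. Then $\|Q\mu\|^{2m}\le\rho^{m-1}\sum_a\langle v_a^{\otimes2m},\mu^{\otimes2m}\rangle$, and therefore
$$\sum_i\|Q\mu_i\|^{2m}\le\rho^m\sqrt{(2m)!\,n}\;\|\mathbf E_fS\|,\qquad m\le\bar m. \tag{3.3}$$

### 3.2. An adaptive test

For small $\varepsilon$ set
$$j_1=\lceil\sqrt L\,\rceil,\quad j_2=\lceil\tau L\rceil,\quad K=\lfloor\tau^{1/4}\rfloor,\quad w=\lfloor\tau^{1/8}\rfloor,\quad K'=\lfloor(\ln\tau)^{1/3}\rfloor.$$
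We form two vectors for each $j\in[j_1,j_2]$.

*Wavelet windows.* For $j>j_1$, let $S_j$ be the statistic of order $K$ of the wavelets at level $j$, so that $d=1$ and $n=2^j$. Define $S_{j_1}$ in the same way from all $2^{j_1+1}$ wavelets at levels up to $j_1$. Let $V_j$ be the concatenation of the $S_i$ with $|i-j|\le w$ and $j_1\le i\le j_2$.

*Spatial blocks.* Let $\mathcal V$ be the space of piecewise polynomials of degree less than $K'$ on $2^{K'}$ equal subintervals of $[0,1]$. Fix an orthonormal basis $(v_a)$ of $\mathcal V$, extended by zero. Let $V_j'$ be the statistic of order $K'$ of the array $e_{ia}(t)=2^{j/2}v_a(2^jt-i+1)$. Here $n=2^j$ and $d=K'2^{K'}$.

The test is
$$\phi_\varepsilon=\mathbf 1\Big(\max_{j_1\le j\le j_2}\max\big(\|V_j\|,\|V_j'\|\big)>\tau+\tau^{-1/4}\Big). \tag{3.4}$$

**Remark 3.1.** The dimensions of $V_j$ and $V_j'$ are at most $(2w+1)K$ and $2^{4K'^2}$, respectively. Both are eventually below $\sqrt\tau$. This is why the search over all directions raises the threshold by only $o(1)$. The vectors $V_j'$ are needed only for Theorem 2.3.

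## 4. Proofs

Throughout, $\varepsilon$ is small. Constants $c,C>0$ and $o(1)$ terms are uniform over the regular set under consideration. We take $u\in[\tau/2,2\tau]$, so that $cL\le J\le CL$. We write $\mu=f/\varepsilon$.

### 4.1. A power bound for every signal

Let $U(f)$ be the maximum of $\|\mathbf E_fV\|$ over the vectors $V$ in (3.4).

**Lemma 4.1.** *We have $\mathbf E_0\phi_\varepsilon\to0$. Uniformly over $f\in L_2[0,1]$,*
$$\mathbf E_f(1-\phi_\varepsilon)\le\Phi(\tau-U(f))+o(1).$$

*Proof.* Fix one of the vectors and write $V=\nu+V^0+V^1$. Here $\nu=\mathbf E_fV$, and $V^0$ is the same statistic computed from the noise alone.

For a unit vector $v$, the variable $\langle v,V^0\rangle$ is a sum of independent centered terms with total variance one. Each of at most $2w+1$ arrays contributes $n\ge2^{j_1}$ terms of $L_3$-norm at most $n^{-1/2}\tau^{1/4}4^K$. The Berry–Esseen inequality gives
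$$\sup_x|\mathbf P(\langle v,V^0\rangle\le x)-\Phi(x)|\le e^{C\tau}2^{-j_1/2}\le L^{-3}. \tag{4.1}$$

The unit sphere has a $\tau^{-1}$-net of at most $(3\tau)^{\sqrt\tau}$ points. Some point $v$ of the net satisfies $\langle v,V^0\rangle\ge(1-\tau^{-2}/2)\|V^0\|$. Under the null, rejection thus forces one of these linear forms above $\tau+\tau^{-1/4}/2$. Hence
$$\mathbf E_0\phi_\varepsilon\le2j_2(3\tau)^{\sqrt\tau}\big(L^{-1}e^{-\tau^{3/4}/2}+L^{-3}\big)\to0.$$

The remainder $V^1$ collects the terms of (3.1) with $\beta\ne0,\gamma$. For an array of order $\bar m\le K$, each of its coordinates is centered and has variance at most
$$4^{\bar m}n^{-1}\sum_i\big(\|\mu_i\|^2+\|\mu_i\|^{4\bar m-2}\big).$$
We have $\sum_i\|\mu_i\|^{4\bar m-2}\le(\sum_i\|\mu_i\|^{2\bar m})^{2-1/\bar m}$. Applying (3.3) with $Q$ the identity and $m=1,\bar m$, we obtain
$$\mathbf E\|V^1\|^2\le e^{C\tau}2^{-j_1/(2K)}(1+\|\nu\|)^2\le L^{-1}(1+\|\nu\|)^2.$$

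Choose $V$ with $\|\nu\|=U=U(f)$, and a unit vector $v$ with $\langle v,\nu\rangle=U$. Since $\|V\|\ge U+\langle v,V^0\rangle-\|V^1\|$, Chebyshev's inequality and (4.1) give
$$\mathbf E_f(1-\phi_\varepsilon)\le\Phi\big(\tau+\tau^{-1/4}-U+L^{-1/4}(1+U)\big)+L^{-1/2}+L^{-3}.$$
For $U\le2\tau$ the argument of $\Phi$ is $\tau-U+o(1)$. For $U>2\tau$ the right side is $o(1)$. ∎

### 4.2. Proof of Theorem 2.2

We first show that only moderate values of $k$ and $z_k$ matter in (2.2). Put $\Psi_K(z)=\sum_{m=1}^Kz^{4m-4}/(2m)!$, so that $1/2\le\Psi_K\le\Psi$.

**Lemma 4.2.** *Suppose that for every $k\in\mathbb Z-J$,*
$$2^{-k}x_k^2\Psi_K(z_k)\le1,\qquad x_kz_k^{r-2}\le2^{-k\kappa r}.$$
*Let $\mathcal K=\{k:|k|\le w-1,\ z_k^2\le K/2,\ x_k\ge\tau^{-4}\}$. Then*
$$x_k\le C2^{-c|k|},\qquad \sum_{k\notin\mathcal K}x_k\le C\tau^{-3},$$
*and $\Psi(z_k)\le(1+2^{1-K})\Psi_K(z_k)$ for $k\in\mathcal K$.*

*Proof.* The first assumption gives
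$$x_kz_k^{2m-2}\le\sqrt{(2m)!}\,2^{k/2},\qquad m\le K. \tag{4.2}$$
The case $m=1$ proves the decay for $k\le0$. For $k>0$ and $p\ge2$, the second assumption proves it.

Let $k>0$ and $p<2$. If $z_k\le2^{k\kappa p/4}$, the second assumption gives $x_k\le2^{-k\kappa p/2}$. Otherwise (4.2), with a fixed $m$ such that $(m-1)\kappa p\ge2$, gives $x_k\le C2^{-k/2}$.

It follows that the indices $|k|>w-1$ contribute at most $C2^{-cw}$. If $|k|\le w$ and $z_k^2>K/2$, then (4.2) with $m=\lfloor K/8\rfloor$ yields
$$x_k\le(2m)^m(2/K)^{m-1}2^{w/2}\le K2^{w/2-m}<\tau^{-4}.$$
So the other indices outside $\mathcal K$ contribute at most $2w\tau^{-4}$.

Finally, if $z^2\le K/2$ and $m>K$, then $z^{4m-4}/(2m)!\le(e/4)^{2m}\le2^{-m}$. Thus $\Psi(z)-\Psi_K(z)\le2^{-K}$. ∎

The lemma applies to every sequence satisfying (2.2), so $\mathcal E_\sigma\le C$. A single term with $k\in[0,1)$ and $x_k=2^{-\kappa r}$, with $z_k=1$ if $p<2$, shows that $\mathcal E_\sigma\ge c$.

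By Lemma 4.1 with $u=\tau+D$, the theorem follows from the implication
$$f\in B_{s,p,q}(M),\quad U(f)\le u\quad\Longrightarrow\quad\|f\|^2\le(1+C\tau^{-3})R_\sigma^2(u). \tag{4.3}$$

Let $\mu_I=\langle\mu,\psi_I\rangle$ and $a_j=\sum_{\mathcal I_j}\mu_I^2$. By (3.3),
$$\sum_{j\le j_1}a_j\le2\cdot2^{(j_1-J)/2}A.$$
Since $\|\theta_j\|\le M2^{-j\kappa}$, we also have $\sum_{j>j_2}a_j\le1$. Both sums are $o(\tau^{-3}A)$.

For $j_1<j\le j_2$ and $k=j-J$, put $x_k=a_j/A$. Put $x_k=0$ for all other $k$. If $p<2$ and $x_k>0$, define $z_k$ by
$$a_jz_k^{p-2}=\sum_{\mathcal I_j}|\mu_I|^p .$$
If $p<2$ and $x_k=0$, take $z_k=1$. The second constraint of (2.2) then follows from the Besov condition and (2.1), with Hölder's inequality when $p>2$.

For $p<2$, the number $z_k$ is the power mean of order $p-2<0$ of the nonzero $|\mu_I|$, with weights $\mu_I^2/a_j$. Monotonicity of power means gives $\sum_{\mathcal I_j}\mu_I^{2m}\ge a_jz_k^{2m-2}$. This inequality is trivial for $p\ge2$. By (3.2),
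$$\|\mathbf E_fS_j\|^2\ge2^{-j}a_j^2\Psi_K(z_k)=u^22^{-k}x_k^2\Psi_K(z_k).$$
Hence Lemma 4.2 applies.

All levels $J+k$ with $k\in\mathcal K$ belong to the single window $V_{\lfloor J\rfloor}$. Therefore
$$\sum_{k\in\mathcal K}2^{-k}x_k^2\Psi(z_k)\le1+2^{1-K}.$$
After restriction to $\mathcal K$ and division of $x_k$ by $1+2^{1-K}$, the sequence satisfies (2.2). Consequently $\sum_kx_k\le\mathcal E_\sigma(J)+C\tau^{-3}$, which proves (4.3). ∎

### 4.3. Proof of Theorem 2.1

Let $\pi_1,\dots,\pi_N$ be priors, and let $\mathcal G_l$ be sets of signals with $\min_l\pi_l(\mathcal G_l)\to1$. Put
$$Z_l=\int\frac{d\mathbf P_f}{d\mathbf P_0}\,d\pi_l,\qquad Z_l'=\int_{\mathcal G_l}\frac{d\mathbf P_f}{d\mathbf P_0}\,d\pi_l,\qquad \beta(\phi)=\max_l\sup_{f\in\mathcal G_l}\mathbf E_f(1-\phi).$$

**Lemma 4.3.** *Suppose that $\ln N=\ln L+o(\tau)$. Suppose that $Z_l=\prod_i(1+\zeta_{li})$, where for each $l$ the $\zeta_{li}$ are independent and centered under $\mathbf P_0$, and $\max_l\sum_i\mathbf E_0|\zeta_{li}|^3\to0$. Let $v_l^2=\sum_i\mathbf E_0\zeta_{li}^2$.*

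(i) *If $\max_lv_l\le\tau+D+o(1)$ and the pairs $(Z_l,Z_l')$ are independent under $\mathbf P_0$, then $\beta(\phi)\ge(1-\mathbf E_0\phi)\Phi(-D)-o(1)$.*

(ii) *If $\max_lv_l\le(1-\eta)\tau$ for a fixed $\eta>0$, and $\max_{l\ne l'}\mathbf E_0Z_l'Z_{l'}'\le1+o(1)$, then $\beta(\phi)\ge1-\mathbf E_0\phi-o(1)$.*

*Both bounds are uniform in $\phi$.*

*Proof.* Uniformly in $|t|\le1$ and $x>-1$,
$$(1+x)^{1+\mathrm it}=1+(1+\mathrm it)x+\tfrac12\mathrm it(1+\mathrm it)x^2+O(|x|^3).$$
Also $\sum_i(\mathbf E_0\zeta_{li}^2)^2\le\sum_i(\mathbf E_0|\zeta_{li}|^3)^{4/3}\to0$. The characteristic function of $\ln Z_l$ under the mixture $\mathbf P_{\pi_l}$ is therefore
$$\mathbf E_0Z_l^{1+\mathrm it}=\exp\{\mathrm itv_l^2/2-t^2v_l^2/2+o(1)\}.$$
Along any sequence with $v_l/\tau\to b\in[0,1]$, the variable $(\ln Z_l-v_l^2/2)/\tau$ converges in law to $N(0,b^2)$. The number $(\ln(N/\tau)-v_l^2/2)/\tau$ tends to infinity if $b<1$, and in case (i) it is at least $-D-o(1)$.

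Set $\tilde Z_l=Z_l'\mathbf 1(Z_l\le N/\tau)$. Then
$$\mathbf E_0\tilde Z_l\ge\mathbf P_{\pi_l}(Z_l\le N/\tau)-\pi_l(\mathcal G_l^c).$$
Uniformly in $l$, this is at least $\Phi(-D)-o(1)$ in case (i), and at least $1-o(1)$ in case (ii).

Moreover $\mathbf E_0\tilde Z_l^2\le N/\tau$. The covariances of distinct $\tilde Z_l$ vanish in case (i) and are at most $o(1)$ in case (ii). So $\bar Z=N^{-1}\sum_l\tilde Z_l$ has variance $o(1)$, and
$$\beta(\phi)\ge\mathbf E_0(1-\phi)\bar Z\ge(1-\mathbf E_0\phi)\,\mathbf E_0\bar Z-o(1).\qquad∎$$

Let $u=\tau+D$. Along a segment of type (N1) or (N2), $J_\sigma(u)$ covers an interval of length at least $cL$. Choose $N\asymp L/\tau$ points of the segment whose values of $J$ differ by at least $\tau$. We construct one prior for each point. Constants may now depend on $p$, which is fixed on the segment.

By Lemma 4.2 there is a sequence that satisfies (2.2), is supported on its set $\mathcal K$, and has $\sum x_k\ge\mathcal E_\sigma(J)-C\tau^{-3}$. For $j=J+k$ with $k\in\mathcal K$, put $a_j=(1-\tau^{-3})Ax_k$. Let the coefficients $\mu_I$ be independent. At level $j$ they take each of the values $\pm y_j$ with probability $b_j/2$ and are zero otherwise, where
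$$y_j=z_k\ \text{ if }p<2,\qquad b_j=1\ \text{ if }p\ge2,\qquad b_jy_j^2=2^{-j}a_j\ \text{ in both cases}.$$
All other coefficients vanish. Note that $b_jy_j^2\le e^{C\tau}2^{-J/2}$.

Suppose $p<2$. Then $z_k^{2-p}\ge x_k2^{k\kappa p}\ge e^{-C\tau}$, so $b_j\le1$. The number of nonzero coefficients at level $j$ is binomial with mean $a_j/z_k^2\ge e^{-C\tau}2^{J/2}$. By Chebyshev's inequality, with probability tending to one all these numbers are within a factor $1\pm\tau^{-3}$ of their means. On this event $\sum_{\mathcal I_j}|\mu_I|^p\le Ax_kz_k^{p-2}$, so
$$f\in B_{s,p,q}(M),\qquad\|f\|^2\ge(1-C\tau^{-3})R_\sigma^2(u).$$
For $p\ge2$ these two relations hold surely. They define the set $\mathcal G_l$, which lies in the alternative of the theorem.

The likelihood ratio is a product over coefficients, with
$$\zeta_I=b_j\big(e^{-y_j^2/2}\cosh(y_j\xi_I)-1\big)=b_j\sum_{m\ge1}\frac{y_j^{2m}}{\sqrt{(2m)!}}H_{2m}(\xi_I).$$
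Thus
$$v_l^2=\sum_j2^jb_j^2(\cosh y_j^2-1)=\sum_j2^{-j}a_j^2\Psi(y_j)\le u^2+o(1).$$
For $p\ge2$ we used $\Psi(y_j)=1/2+O(y_j^4)$. The $L_4$ bound for Hermite polynomials gives
$$\|\zeta_I\|_{L_3}\le4b_jy_j^2e^{4y_j^2}. \tag{4.4}$$
Hence $\sum_I\mathbf E_0|\zeta_I|^3\le e^{C\tau}2^{-J/2}\to0$. Different priors use disjoint sets of levels, because $2w<\tau$. Lemma 4.3(i) completes the proof. ∎

### 4.4. Proof of Corollary 2.1

The monotonicity properties after (2.4) give $R_\sigma(\tau+D)/R_\sigma(\tau)=1+O(1/\tau)$. Part (i) follows on letting $D\to\pm\infty$ in the two theorems.

For part (ii) it suffices to prove
$$R_\sigma(u+\tau^{-1/2})\ge(1-\tau^{-2})^{-1}R_\sigma(u). \tag{4.5}$$
Indeed, we can then apply the theorems with $D\pm\delta$ and let $\delta\to0$. Put $\eta=3\tau^{-2}$, and take the nearly optimal sequence $(x,z)$ of Section 4.3.

Suppose $p\le p^*$. Replace $(x_k,z_k)$ by $((1+\eta)x_k,(1+\eta)^{1/(2-p)}z_k)$. This leaves the second constraint of (2.2) unchanged. The derivative of $\ln\Psi$ with respect to $y=z^2$ is $\coth(y/2)-2/y\le1$. So the first sum grows by a factor $1+O(K\eta)$.

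Suppose $p,q\ge2$. The second constraint is now convex in $x$. Let $x^*$ have a single nonzero entry $2^{-2ks}$, where $k$ is bounded and so negative that this entry exceeds $2\mathcal E_\sigma(J)$. Replace $x$ by $(1-\eta)x+\eta x^*$. The second constraint is preserved, and the first sum is at most $1+O(\eta)$.

In both cases $\sum x_k$ grows by a factor at least $1+\eta$, while $u$ in (2.4) needs to increase by only $O(\tau^{-3/4})$. This proves (4.5). ∎

### 4.5. Proof of Theorem 2.3: the upper bound

We use two standard inequalities on $(0,1)$:
$$\inf_{\deg P\le\ell}\|g-P\|\le C|g|,\qquad \sum_{i\le\ell}\|g^{(i)}\|_p\le\delta|g|+C_\delta\|g\|\quad(\delta>0). \tag{4.6}$$
They are the Poincaré and Ehrling inequalities given by the embedding $W_p^s\subset L_2$ and the compact embedding $W_p^s\subset W_p^\ell$; see Adams and Fournier (2003) and Triebel (1992) for these spaces. Their constants are uniform on $\mathcal S$, since $|g|$ is nondecreasing in $s\in\mathcal S$.

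Let $Q_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on the dyadic cells $\Delta$ of length $2^{-j}$. Write $\|\cdot\|_\Delta$ for the norm of $L_2(\Delta)$.

**Lemma 4.4.** (i) *On $(0,1)$, $\sum_\Delta\|g-Q_jg\|_\Delta^r\le C2^{-j\kappa r}|g|^r$. In particular, $\|g-Q_jg\|\le C2^{-j\kappa}|g|$.*

(ii) *If $\chi\in C_c^\infty(0,1)$, $0\le\chi\le1$ and $\delta>0$, then $|\chi g|^*\le(1+\delta)|g|+C_{\chi,\delta}\|g\|$.*

(iii) *If the $g_i$ have compact supports in disjoint open intervals, then $|\sum_ig_i|\le\|(|g_i|^*)_i\|_p$.*

*Proof.* (i) Rescaling (4.6) bounds $\|g-Q_jg\|_\Delta$ by $C2^{-j(s+1/2-1/p)}$ times the seminorm of $g$ on $\Delta$. The $\ell_p$-norm of these local seminorms is at most $|g|$. Sum over $\Delta$, using Hölder's inequality if $p>2$.

(ii) We claim that $|\chi g|^*\le|g|+C_\chi\sum_{i\le\ell}\|g^{(i)}\|_p$. For $\lambda=1$ this is Leibniz's rule. For $\lambda<1$, the increments of $\chi g^{(\ell)}$ are at most
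$$|g^{(\ell)}(x)-g^{(\ell)}(y)|+C_\chi|x-y|\,|g^{(\ell)}(y)|.$$
The other Leibniz terms have $W_p^1$-norm at most $C_\chi\sum_{i\le\ell}\|g^{(i)}\|_p$, and this norm dominates the seminorm of order $\lambda$. The weight $\mathrm{dist}^{-\lambda}$ is bounded on the support of $\chi$. This proves the claim, and (4.6) gives (ii).

(iii) Only $\lambda<1$ needs an argument. Put $G=\sum_ig_i^{(\ell)}$. For pairs $x,y$ not in the same interval, use $|G(x)-G(y)|\le|G(x)|+|G(y)|$. Their contribution to the seminorm is at most
$$2\Big(\frac2{\lambda p}\Big)^{1/p}\|G/\mathrm{dist}^\lambda\|_p\le\frac4\lambda\,\|G/\mathrm{dist}^\lambda\|_p,$$
where the first constant is $2$ for $p=\infty$. Pairs in the same interval contribute $\|(|g_i|)_i\|_p$. Add the $p$th powers, or take the maximum if $p=\infty$. ∎

A unit mass at a small smooth bump is admissible, so $\mathcal E^W_{s,p}\ge c$. We shall prove that
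$$|f|\le M,\quad U(f)\le u\quad\Longrightarrow\quad\|\mu\|^2\le(1+o(1))\,A\,\mathcal E^W_{s,p}. \tag{4.7}$$
For $u=(1+\eta)\tau$ we have $A_\sigma(u)\le(1+\eta)A_\sigma(\tau)$. Hence (4.7) and Lemma 4.1 imply the upper bound. To prove (4.7), we cut $\mu$ into pieces and turn their empirical measure into an admissible one.

*Step 1. Fine scales carry little energy.* Apply (3.3) to $V_j'$. For fixed $m$ and $j_1\le j\le j_2$,
$$\sum_\Delta\|Q_j\mu\|_\Delta^{2m}\le C_m2^{(j-J)/2}A. \tag{4.8}$$
We claim that
$$\|\mu-Q_j\mu\|^2\le C2^{-c(j-J)}A+1,\qquad J\le j\le j_2. \tag{4.9}$$
For $p\ge2$ this is Lemma 4.4(i).

For $p<2$ and $J\le j<j_2$, put $k=j-J$ and $c_\Delta=\|(Q_{j+1}-Q_j)\mu\|_\Delta$. This number is at most $\|\mu-Q_j\mu\|_\Delta$ and at most $\|Q_{j+1}\mu\|_\Delta$. Hence
$$\sum c_\Delta^p\le C2^{-k\kappa p}A,\qquad\sum c_\Delta^{2m}\le C_m2^{k/2}A.$$
Take $(m-1)\kappa p\ge2$, and split the sum according to whether $c_\Delta\le2^{k\kappa p/4}$. We get $\sum c_\Delta^2\le C(2^{-k\kappa p/2}+2^{-k/2})A$. Lemma 4.4(i) gives $\|\mu-Q_{j_2}\mu\|\le1$. Summing over levels proves (4.9).

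Taking $j=\lceil J\rceil$ in (4.8) and (4.9), we also obtain
$$\|\mu\|^2\le C_0A. \tag{4.10}$$

*Step 2. The empirical measure.* Fix a small $\delta>0$. Choose a positive integer $k_0$ such that, by (4.9),
$$\|\mu-Q_{\lceil J\rceil+k_0}\mu\|^2\le\delta A.$$
Choose $\chi$ as in Lemma 4.4(ii), equal to one outside two end intervals of length $\delta^22^{-k_0}$. Let $T_0\ge\delta^{-2}$ be a large constant, to be fixed in Step 4.

Take the integer $j$ for which $T=2^{J-j}\in[T_0,2T_0)$. Put
$$n=2^j,\qquad h=2^{-J},\qquad\omega=Ah,\qquad g_i(x)=h^{1/2}\mu\big((i-1)/n+hx\big),\quad 0<x<T.$$
Then $nTh=1$ and $\omega^2=u^2h$. Define
$$\Pi=\frac1{n\omega}\sum_{i}\delta_{g_i}\ \text{ if }p<2,\qquad\Pi=\frac1n\sum_{i}\delta_{g_i/\sqrt\omega}\ \text{ if }p\ge2,$$
where $\delta_g$ is the unit mass at $g$. Write $[G]=T^{-1}\int G\,d\Pi$. For a quadratic functional $G$ we have $[G]=A^{-1}\sum_iG(g_i)$. In particular, $[\|g\|^2]=\|\mu\|^2/A$.

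By scaling, $\|(|g_i|)_i\|_p\le h^{s+1/2-1/p}M/\varepsilon$. Together with (2.1), this gives
$$[\,|g|^p\,]\le1, \tag{4.11}$$
with the convention of (2.5) for $p=\infty$.

Let $P$ be the projection onto $\mathcal V$ rescaled to $(0,T)$. Let $Q$ be the projection on $(0,T)$ induced by $Q_{\lceil J\rceil+k_0}$. The cells of $Q$ have length at least $2^{-k_0-1}$. Since $K'\to\infty$, we eventually have $QP=Q$, and (4.9) gives
$$[\|g-Qg\|^2]\le\delta,\qquad[\|g-Pg\|^2]=o(1). \tag{4.12}$$

*Step 3. The first constraint of (2.5).* For $p<2$, let $\Lambda(g)=(g^{\otimes2m}/\sqrt{(2m)!})_{m\ge1}$, and let $\Lambda'(g)$ keep only the terms $m\le K'$. For $p\ge2$, let both keep only $m=1$. Then $\langle\Lambda(g),\Lambda(g')\rangle=F(\langle g,g'\rangle)$. Formula (3.2) for $V_j'$ gives
$$\Big\|\int\Lambda'(Pg)\,d\Pi\Big\|^2\le\frac{nu^2}{(n\omega)^2}=T. \tag{4.13}$$
Inner products between values of $\Lambda$, or of $\Lambda'$, are nonnegative. Restricting the measure therefore cannot increase such a norm.

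If $p\ge2$, put $\Pi_1=\Pi$. If $p<2$, let $\Pi_1$ be the restriction of $\Pi$ to $\{\|g\|\le B\}$, with $B$ chosen as follows. By (3.3), $[\|Qg\|^4]\le C_1$, where $C_1$ depends on $k_0$ and $T_0$. Also
$$\|g\|^2\mathbf 1(\|g\|>B)\le4\|g-Qg\|^2+16B^{-2}\|Qg\|^4.$$
With $B^2=C_1/\delta$, the restriction reduces the energy $[\|g\|^2]$ by at most $20\delta$.

In both cases, on the support of $\Pi_1$,
$$\|\Lambda(g)-\Lambda'(Pg)\|\le C_2\|g\|\,\|g-Pg\|+o(1)\|g\|^2,$$
with $C_2$ independent of $\varepsilon$. This follows from $\|g^{\otimes2m}-(Pg)^{\otimes2m}\|\le2m\|g\|^{2m-1}\|g-Pg\|$. By (4.10), (4.12), (4.13) and the Cauchy–Schwarz inequality,
$$\Big\|\int\Lambda\,d\Pi_1\Big\|^2\le T(1+o(1)). \tag{4.14}$$
An orthogonal projection $P'$ of rank $\rho$ has Hilbert–Schmidt norm $\sqrt\rho$. The term $m=1$ of (4.14) thus shows that
$$T^{-1}\int\|P'g\|^2\,d\Pi_1\le2\sqrt{\rho/T}. \tag{4.15}$$

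*Step 4. The cutoff.* Write $\bar g=g(T\,\cdot)$ and $\chi_T=\chi(\cdot/T)$. Call $g$ *slow* if $C_{\chi,\delta}\|\bar g\|>\delta|\bar g|$.

By Lemma 4.4(i) there is an index $j'$, independent of $T_0$, such that every slow $g$ satisfies $\|\bar g\|^2\le2\|Q_{j'}\bar g\|^2$. By (4.15), the slow functions carry energy at most $\delta$ under $\Pi_1$ once $T_0$ is large. This fixes $T_0$. Remove the slow functions.

The seminorms $|\cdot|$ and $|\cdot|^*$ scale in the same way. So Lemma 4.4(ii) gives, for each remaining function,
$$|\chi_Tg|^*\le(1+2\delta)|g|. \tag{4.16}$$

The set $\{\chi_T\ne1\}$ is covered by at most $4\delta^2T+2$ cells of $Q$. The piecewise polynomials on these cells form a space of dimension at most $C\delta^2T$. By (4.12) and (4.15), multiplication by $\chi_T$ reduces the energy by at most $C\delta$.

Let $\Pi_2$ be the image of the remaining measure under $g\mapsto\chi_Tg/(1+2\delta)$. This linear map and its tensor powers have norm at most $(1+2\delta)^{-1}$. By (4.14), $\Pi_2$ satisfies the first constraint of (2.5) for small $\varepsilon$. By (4.11) and (4.16), it satisfies the second. Hence
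$$\|\mu\|^2/A\le(1+2\delta)^2\mathcal E^W_{s,p}+C\delta,$$
where $C$ does not depend on $\delta$. This proves (4.7). ∎

### 4.6. Proof of Theorem 2.3: the lower bound

Take $u=\tau$. Fix a pair $(T,\Pi)$ that is admissible for $(s_0,p)$, with energy $e=T^{-1}\int\|g\|^2d\Pi>0$. Fix $\delta\in(0,1/2)$.

If $s_0$ is not an integer and $s\le s_0$ has the same $\ell$, the definitions give
$$|g|_s^*\le\frac{s_0-\ell}{s-\ell}\,T^{s_0-s}\,|g|^*_{s_0}.$$
So $(1-\delta)|g|_s^*\le(1-\delta/2)|g|_{s_0}^*$ for $s$ in a left neighborhood of $s_0$. Consider either a segment (N1) in this neighborhood, or a segment (N2) with $s=s_0$. In the second case $s_0$ may be an integer.

We claim that the minimal sum of errors tends to one against the union, along this segment, of the sets
$$\{f:\ |f|\le M,\ \|\mu\|^2\ge(1-2\delta)Ae\}. \tag{4.17}$$

Choose $N\asymp L/\tau$ points whose values of $J$ differ by at least $\tau$. For each point put $h=2^{-J}$, $\omega=Ah$ and $n=\lfloor1/(Th)\rfloor$. The prior is the law of
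$$\mu(t)=h^{-1/2}\sum_{i=1}^ng_i\big(t/h-(i-1)T\big),$$
with independent, identically distributed $g_i$. For each atom $g$ of $\Pi$:

- if $p<2$, $g_i$ takes each value $\pm(1-\delta)g$ with probability $\omega\Pi\{g\}/2$;
- if $p\ge2$, $g_i$ takes each value $\pm(1-\delta)\sqrt\omega\,g$ with probability $\Pi\{g\}/2$.

With the remaining probability, $g_i=0$.

The expected number of uses of each atom tends to infinity. The law of large numbers, Lemma 4.4(iii) and (2.1) give
$$\|\mu\|^2=\big((1-\delta)^2+o_P(1)\big)Ae,$$
$$|f|\le\varepsilon h^{-(s+1/2-1/p)}\|(|g_i|^*)_i\|_p\le\big(1-\delta/2+o_P(1)\big)M.$$
We may therefore take for $\mathcal G_l$ the part of (4.17) where $\|\mu\|^2\le Ae$.

The likelihood ratio is a product over the $n$ blocks. By (2.5), with an independent copy $\tilde g_1$ of $g_1$,
$$v_l^2=n\,\mathbf E\big(\cosh\langle g_1,\tilde g_1\rangle-1\big)\le n\omega^2T\big((1-\delta)^4+o(1)\big)\le(1-\delta)^2\tau^2.$$
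As in (4.4), $\|\zeta_{li}\|_{L_3}\le C\omega$. Moreover $n\omega^3\to0$.

It remains to bound the cross moments. Let $J_l<J_{l'}$, fix a signal $\mu$ from $\mathcal G_l$, and draw $\tilde\mu$ from $\pi_{l'}$. Each block $\Delta$ of $\tilde\mu$ meets at most two blocks of $\mu$, so $\|\mu\|_\Delta\le C$. Also $\|\tilde\mu\|_\Delta\le C$ and $\mathbf E\|\tilde\mu\|_\Delta^2\le C\omega_{l'}$. Independence and symmetry of the blocks give
$$\mathbf Ee^{\langle\mu,\tilde\mu\rangle}=\prod_\Delta\mathbf E\cosh\langle\mu,\tilde\mu\rangle_\Delta\le\exp\big(C\omega_{l'}\|\mu\|^2\big)\le\exp\big(C\tau^22^{-\tau/2}\big).$$
Integration over $\mathcal G_l$ yields $\mathbf E_0Z_l'Z_{l'}'\le1+o(1)$. Lemma 4.3(ii) proves the claim.

We can now show that the constant is finite. By Lemma 4.1 and (4.10) with $u=2\tau$, the test $\phi_\varepsilon$ is consistent on the ball as soon as $\|\mu\|^2>2C_0A_\sigma(\tau)$. The claim for segments (N2) then forces $e\le2C_0$. Thus $\mathcal E^W_{s,p}\le2C_0$ on $\mathcal S$.

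If $\mathcal T$ contains a segment (N2), take $e\ge(1-\delta)\mathcal E^W_{s_0,p}$. If it contains a segment (N1), choose $s_0\in(s_*,s^*]$ and an admissible pair with
$$e\ge(1-\delta)\sup_{s_*<s\le s^*}\mathcal E^W_{s,p},$$
and use a left neighborhood of $s_0$ inside $(s_*,s^*]$. For small $\delta$, the sets (4.17) then lie in the alternatives of radius $(1-\eta)R_\sigma^W$. This completes the proof. ∎
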